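\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ip}[2]{({#1}\mid{#2})}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\abs}[1]{|{#1}|}

\title{Port-Hamiltonian Systems with Nonlinear Dissipative Feedback:
Short Proofs of Augner's Generation and Stability Theorems}
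\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augner proved that an impedance passive port-Hamiltonian system on an interval, coupled to an m-dissipative controller, generates a nonlinear contraction semigroup. For orders one and two he obtained exponential stability, assuming a Lipschitz Hamiltonian density, sufficient boundary dissipation, a stable controller and, for order two, smallness conditions on the coefficients. We give short proofs of these results which need no auxiliary Lyapunov functional. The smallness condition in his theorem for general second order systems turns out to be unnecessary.
\end{abstract}

\section{Introduction}
Many equations for strings and beams have the port-Hamiltonian form
\begin{equation}\label{eq:pde}
 \partial_t x=\sum_{k=0}^N P_k\,\partial_\zeta^k(\cH x),
 \qquad t\ge0,\ \zeta\in(0,1).
\end{equation}
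For $N=1$ and linear boundary damping, exponential decay is usually derived from a sideways energy estimate (\cite{RT,CZ,VZLM}, recently \cite{GR}) or from a multiplier \cite{MM}. Augner and Jacob \cite{AJ} treated $N=1,2$ in the frequency domain. Nonlinear m-dissipative boundary conditions for $N=1$ were characterised by Trostorff \cite{Tr}, and a generation theorem for passive system nodes with a class of continuous monotone feedbacks is due to Hastir and Paunonen \cite{HP}.

Our subject is the main result of Augner \cite{Au}, namely well-posedness and exponential stability of \eqref{eq:pde} under nonlinear, possibly multi-valued, static or dynamic feedback. It is stated there as six theorems, all of which are contained in Theorem \ref{thm:main} below. For $N=2$ the proof in \cite{Au} differentiates two nonlocal Lyapunov functionals, one for general systems and one for beams, and requires $\cH'$, $P_0$ and $P_1$ to be small. The recent input-to-state stability theorem of Elghazi, Jacob and Prieur \cite{EJP} still rests on that construction and on its smallness condition.

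Our stability proof shows that the boundary signals are square integrable in time, and then that the state is. The second step concerns only the linear equation \eqref{eq:pde} \emph{without boundary conditions}. It may therefore be carried out by a Fourier transform in time, however nonlinear the feedback. For $N=2$ this replaces both functionals by one pointwise identity for an ordinary differential equation, and removes the smallness condition for general systems. This is the main simplification. The other parts are shortenings of known arguments. Generation needs a dimension count and one contraction, but no reduction to $\cH=I$, solution formula or perturbation theorem. For $N=1$, Gronwall's inequality on a rectangle replaces the multiplier and the moving limits of the sideways estimate.

The individual tools are known. The cut-off and Plancherel argument is that of Burq and Zworski \cite{BZ} and Miller \cite{Mi} for conservative systems. The stationary estimate for general second order systems is contained in the proof of \cite[Proposition 2.14]{AJ}. We prove it in full with the same multipliers, arranged so as to include a stationary form of the beam multiplier of \cite{CDKP,Au}. Decay is deduced from square integrability as in Datko's theorem \cite{Da}, and integral estimates for nonlinear controllers appear in \cite{RZL,EJP}. For other transfers of stability from linear to nonlinear damping see \cite{HP,PS}.

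Section \ref{sec:back} lists the textbook facts we use, and Section \ref{sec:phs} states the theorem. Generation is proved in Section \ref{sec:gen}. Section \ref{sec:contr} reduces stability to a linear estimate, which is proved in Sections \ref{sec:first} and \ref{sec:second}.

\section{Background on Contraction Semigroups and Sobolev Spaces}\label{sec:back}
A possibly multi-valued map $M$ on a Hilbert space $Z$ is \emph{dissipative} if $\Re\ip{q-\tilde q}{p-\tilde p}\le0$ for all $q\in M(p)$, $\tilde q\in M(\tilde p)$. It is \emph{m-dissipative} if, in addition, $I-M$ is onto.

\begin{theorem}[Minty, K\=omura--Kato; see {\cite[Chapters II, III]{Br}}]\label{thm:KK}
Let $M$ be m-dissipative. For every $\tau>0$ the map $(I-\tau M)^{-1}$ is single-valued, defined on all of $Z$ and $1$-Lipschitz. Moreover, $M$ generates a strongly continuous contraction semigroup on $\overline{\dom M}$. An orbit starting in $\dom M$ stays there and is the unique Lipschitz solution of $\dot p\in M(p)$ a.e.\ with that initial value.
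\end{theorem}

In particular, if $0\in M(0)$, the norm is non-increasing along every orbit.

We write $a\lesssim b$ if $a\le Cb$ with a constant depending only on the system and the controller. On $(0,1)$ the embedding $H^N\subset C^{N-1}[0,1]$ is compact, and
\begin{equation}\label{eq:interp}
 \norm{w}_{H^k}\lesssim\norm{w}_{L_2}^{1-k/N}\norm{w}_{H^N}^{k/N},
 \qquad 0\le k\le N;
\end{equation}
see \cite{Ad}.

\section{Passive Port-Hamiltonian Systems and the Main Theorem}\label{sec:phs}
Let $\K\in\{\R,\C\}$ and $P_0,\dots,P_N\in\K^{d\times d}$, where $P_N$ is invertible, $P_k^*=(-1)^{k+1}P_k$ for $k\ge1$, and $P_0+P_0^*\le0$. Let $\cH\in L_\infty(0,1)^{d\times d}$ be Hermitian and uniformly positive definite. Throughout we write
\[
 w=\cH x,\qquad G=\cH^{-1},\qquad U=\K^{Nd}.
\]
On $X=L_2(0,1)^d$ with inner product $\ip{x}{y}_\cH=\ip{x}{\cH y}_{L_2}$ consider
\[
 \fA x=\sum_{k=0}^NP_kw^{(k)},\qquad
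 \dom\fA=\{x\in X: w\in H^N(0,1)^d\}.
\]
By \eqref{eq:interp} and the invertibility of $P_N$,
\begin{equation}\label{eq:graph}
 \norm{w}_{H^N}\lesssim\norm{x}_\cH+\norm{\fA x}_\cH.
\end{equation}
The input and output $(\fB x,\fC x)\in U\times U$ are obtained by applying an invertible matrix to the traces $w^{(k)}(0),w^{(k)}(1)$, $0\le k<N$. We always assume \emph{impedance passivity}:
\begin{equation}\label{eq:passive}
 \Re\ip{\fA x}{x}_\cH\le\Re\ip{\fB x}{\fC x},\qquad x\in\dom\fA.
\end{equation}

A \emph{controller} is an m-dissipative map $M_c$ on $X_c\times U$, where $X_c$ is a Hilbert space. Let $\underline X_c$ be the closure of the projection of $\dom M_c$ to $X_c$. The closed loop is the map
\[
 \cA(x,x_c)=\{(\fA x,z):\ (z,\fB x)\in M_c(x_c,\fC x)\},
 \qquad x\in\dom\fA,\ x_c\in X_c.
\]
Static feedback $\fB x\in-\phi(\fC x)$ with m-monotone $\phi$ is the case $X_c=\{0\}$, $M_c=-\phi$.

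For stability we single out certain traces $Rx$ and require the feedback to damp them.

\begin{assumption}\label{as:plant}
The density $\cH$ is Lipschitz, and one of the following holds.
\begin{itemize}
\item[(I)] $N=1$ and $Rx=w(1)$.
\item[(II)] $N=2$ and $Rx=(w(0),w'(0),w(1))$.
\item[(III)] (Euler--Bernoulli type) $N=2$, $P_0=P_1=0$ and, in blocks of size $d/2$,
\[
 \cH=\begin{pmatrix}\cH_1&0\\0&\cH_2\end{pmatrix},\quad
 P_2=\begin{pmatrix}0&-P^*\\P&0\end{pmatrix},\quad
 \theta:=\max_{j=1,2}\norm{\cH_j'\cH_j^{-1}}_{L_\infty}<1.
\]
Here $Rx=(w(0),w_1'(0),w_2(1))$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:contr}
We have $0\in M_c(0)$, and one of the following holds.
\begin{itemize}
\item[(S)] The feedback is static, and $\Re\ip{\fA x}{x}_\cH\le-\kappa\abs{Rx}^2$ on $\dom\cA$ for some $\kappa>0$.
\item[(D)] There is an orthogonal projection $\Pi$ on $U$ with
\begin{equation}\label{eq:D0}
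 \abs{Rx}^2\lesssim\abs{\fB x}^2+\abs{\Pi\fC x}^2,\qquad x\in\dom\fA.
\end{equation}
There are $\sigma,\delta,c,t_0>0$ and an equivalent inner product $\ip{\cdot}{\cdot}_*$ on $X_c$, for instance the given one, such that all $(z,v)\in M_c(x_c,u)$ satisfy
\begin{gather}
 \Re\ip{z}{x_c}_*+\Re\ip{v}{u}\le-\sigma\abs{\Pi u}^2,\label{eq:D1}\\
 \abs{v}^2\le c\,(\norm{x_c}^2+\abs{\Pi u}^2).\label{eq:D2}
\end{gather}
Finally, whenever $x_c$ is Lipschitz, $u,v\in L_\infty(\R_+;U)$ and $(\dot x_c,v)\in M_c(x_c,u)$ a.e.,
\begin{equation}\label{eq:D3}
 \norm{x_c(t_0)}^2\le(1-\delta)\norm{x_c(0)}^2+c\int_0^{t_0}\abs{\Pi u}^2\,dt.
\end{equation}
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Let $(\fA,\fB,\fC)$ be an impedance passive port-Hamiltonian system of any order, and let $M_c$ be m-dissipative.
\begin{enumerate}
\item The map $\cA$ is m-dissipative on $X\times X_c$ and generates a strongly continuous contraction semigroup $(S(t))_{t\ge0}$ on $\overline{\dom\cA}=X\times\underline X_c$.
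\item Under Assumptions \ref{as:plant} and \ref{as:contr} there is $\omega<0$ such that
\[
 \norm{S(t)p}\le2e^{\omega t}\norm{p},\qquad p\in X\times\underline X_c,\ t\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 gives Theorems 4.3 and 6.2 of \cite{Au}. Part 2 gives Theorem 5.1 by (I) and (S), and Theorems 7.7, 8.2 and 9.2 by (D) together with (I), (II) and (III), respectively. Theorem 8.2 has an additional smallness hypothesis which is absent from (II).

We read the definitions of $\fC$ and $\cA$ as they are used in the proofs of \cite{Au}, and Lipschitz continuity of $\cH$ as the standing assumption of its stability results. Conditions \eqref{eq:D1}--\eqref{eq:D3} come from its Assumption 7.1. There the first inequality has a further negative term on the right, which we do not need. It is written with the bracket that denotes an equivalent inner product on $X_c$ in Example 7.3, but is applied with the given one; \eqref{eq:D1} allows both.
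\end{remark}

\section{Generation for Static and Dynamic Feedback}\label{sec:gen}
As in \cite{Au}, we reduce the range condition to an inclusion for the controller.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}, part 1.}
Apply \eqref{eq:passive} to the difference of two states and add the dissipativity inequality of $M_c$. This shows that $\cA$ is dissipative.

Let $(f,f_c)\in X\times X_c$. The equation $(I-\fA)x=f$ is a linear ordinary differential equation of order $N$ for $w$, with bounded coefficients and invertible leading coefficient. So it is solvable, and $V=\ker(I-\fA)$ has dimension $Nd$. On $V$, passivity reads $\norm{x}_\cH^2\le\Re\ip{\fB x}{\fC x}$. Hence $\fC:V\to U$ is injective, thus bijective, and the matrix $L=\fB(\fC|_V)^{-1}$ has positive definite real part. The solutions of $(I-\fA)x=f$ are therefore parametrised by $u=\fC x\in U$, and they satisfy $\fB x=Lu-a$ for some $a\in U$ depending only on $f$. Consequently $(f,f_c)\in(I-\cA)(x,x_c)$ amounts to
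\[
 \Lambda p-b\in M_c(p),\qquad\text{where }
 p=(x_c,u),\quad\Lambda=\diag(I,L),\quad b=(f_c,a).
\]
For $\tau>0$ this is the fixed point equation
\[
 p=(I-\tau M_c)^{-1}\big((I-\tau\Lambda)p+\tau b\big),
\]
a device going back to \cite{Za}. Since $\Re\Lambda\ge\alpha I$ for some $\alpha>0$, we have $\norm{I-\tau\Lambda}^2\le1-2\alpha\tau+\tau^2\norm{\Lambda}^2<1$ for small $\tau$. Banach's fixed point theorem gives a solution, so $\cA$ is m-dissipative.

If $(z,v)\in M_c(x_c,u)$, choose $x_0\in\dom\fA$ with $\fB x_0=v$ and $\fC x_0=u$. Then $(x,x_c)\in\dom\cA$ for all $x$ in the dense set $x_0+G\,C_c^\infty(0,1)^d$. Thus $\overline{\dom\cA}=X\times\underline X_c$, and Theorem \ref{thm:KK} applies.
\qed

\section{Stabilisation via Square Integrability}\label{sec:contr}
A \emph{trajectory} is a bounded Lipschitz function $x:\R_+\to X$ with $x(t)\in\dom\fA$ and $\dot x=\fA x$ a.e. No boundary condition is imposed. By \eqref{eq:graph}, it satisfies $w\in L_\infty(\R_+;H^N(0,1)^d)$. In the next two sections we show that, under Assumption \ref{as:plant}, all trajectories obey
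\begin{equation}\label{eq:obs}
 \int_0^\infty\norm{x}_\cH^2\,dt\lesssim
 \sup_{t\ge0}\norm{x(t)}_\cH^2+\int_0^\infty\abs{Rx}^2\,dt.
\end{equation}

\begin{proposition}\label{prop:decay}
If \eqref{eq:obs} holds for all trajectories and Assumption \ref{as:contr} is satisfied, then the decay estimate of Theorem \ref{thm:main} holds.
\end{proposition}
\noindent\textbf{Proof.}
Let $p\in\dom\cA$ and $(x,x_c)(t)=S(t)p$. The norm of this orbit is non-increasing, and $x$ is a trajectory. We claim that
\begin{equation}\label{eq:signals}
 \int_0^\infty\big(\norm{x_c}^2+\abs{Rx}^2\big)\,dt\lesssim\norm{p}^2.
\end{equation}
Under (S), integrate $\frac{d}{dt}\norm{x}_\cH^2\le-2\kappa\abs{Rx}^2$. Under (D), put $u=\fC x$. By \eqref{eq:passive} and \eqref{eq:D1}, $\frac{d}{dt}(\norm{x}_\cH^2+\norm{x_c}_*^2)\le-2\sigma\abs{\Pi u}^2$, so $\int_0^\infty\abs{\Pi u}^2dt\lesssim\norm{p}^2$. Apply \eqref{eq:D3} on $[t,t+t_0]$ and integrate over $t\in(0,T)$ to get
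\[
 \delta\int_0^T\norm{x_c}^2\,dt
 \le\int_0^{t_0}\norm{x_c}^2\,dt+ct_0\int_0^\infty\abs{\Pi u}^2\,dt
 \lesssim\norm{p}^2.
\]
Since $\abs{Rx}^2\lesssim\norm{x_c}^2+\abs{\Pi u}^2$ by \eqref{eq:D0} and \eqref{eq:D2}, the claim follows.

Now \eqref{eq:obs} and \eqref{eq:signals} give a constant $C>0$ with
\[
 t\norm{S(t)p}^2\le\int_0^\infty\norm{S(s)p}^2\,ds\le C\norm{p}^2.
\]
Thus $\norm{S(4C)p}\le\frac12\norm{p}$. This extends to $\overline{\dom\cA}$ by continuity, and iteration yields $\norm{S(t)p}\le2^{1-t/(4C)}\norm{p}$.
\qed

\section{First Order Systems}\label{sec:first}
\begin{lemma}\label{lem:first}
In case {\rm(I)} every trajectory satisfies \eqref{eq:obs}.
\end{lemma}
\noindent\textbf{Proof.}
Both $w$ and $x=Gw$ are $H^1$ functions on $(0,T)\times(0,1)$. Since $w'=P_1^{-1}(\dot x-P_0w)$ and $P_1$ is Hermitian,
\[
 \partial_\zeta\ip{Gw}{w}
 =\partial_t\ip{P_1^{-1}x}{x}+\ip{G'w}{w}-2\Re\ip{P_1^{-1}P_0w}{x}.
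\]
Hence $F(\zeta)=\int_0^T\ip{Gw}{w}(t,\zeta)\,dt$ satisfies
\[
 \abs{F'(\zeta)}\lesssim F(\zeta)+\abs{x(0,\zeta)}^2+\abs{x(T,\zeta)}^2
\]
a.e., uniformly in $T$. Gronwall's inequality, started at $\zeta=1$, gives
\[
 \int_0^T\norm{x}_\cH^2\,dt=\int_0^1F\,d\zeta
 \lesssim F(1)+\norm{x(0)}_\cH^2+\norm{x(T)}_\cH^2.
\]
As $F(1)\lesssim\int_0^T\abs{Rx}^2dt$, it remains to let $T\to\infty$.
\qed

\section{Second Order Systems and the Euler--Bernoulli Beam}\label{sec:second}
The feedback does not occur in \eqref{eq:obs}, so we may complexify and assume $\K=\C$. We first prove a stationary version of that estimate.

\begin{lemma}\label{lem:ode}
In cases {\rm(II)} and {\rm(III)}, uniformly in $\beta\in\R$ and $x\in\dom\fA$,
\[
 \norm{x}_\cH^2\lesssim\norm{(i\beta-\fA)x}_\cH^2+\abs{Rx}^2.
\]
\end{lemma}
\noindent\textbf{Proof.}
Otherwise there is a sequence of pairs $(\beta,x)$, whose index we suppress, with
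\[
 \norm{w}_{L_2}=1,\qquad f:=(i\beta-\fA)x\to0\ \text{in }X,\qquad Rx\to0.
\]
By \eqref{eq:graph}, $\norm{w}_{H^2}=O(1+\abs\beta)$.

\emph{First step: bounded frequencies.}
Suppose that $\beta\to\beta_0\in\R$ along a subsequence. Along a further subsequence, $w$ converges weakly in $H^2$ and strongly in $C^1$. The limit gives a non-zero solution of $\fA x=i\beta_0x$, $Rx=0$. In case (II) this is impossible, because its Cauchy data at $0$ vanish. In case (III) it is impossible for $\beta_0=0$, because then $w$ is affine with $w_1(0)=w_1'(0)=0$ and $w_2(0)=w_2(1)=0$. So $\abs\beta\to\infty$ in case (II), and $\liminf\abs\beta>0$ in case (III). In both cases the Sobolev embedding and \eqref{eq:interp} give
\begin{equation}\label{eq:size}
 \norm{w}_{C^1}=O(\abs\beta),\qquad\norm{w}_{H^1}=O(\abs\beta^{1/2}).
\end{equation}

\emph{Second step: an identity.}
The matrix $J=iP_2$ is Hermitian, and the equation for $w$ reads
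\[
 Jw''+\beta Gw=g,\qquad g:=-i(f+P_1w'+P_0w).
\]
Fix $\lambda>0$ with $G'\le\lambda G$ a.e.\ and set
\[
\begin{array}{lll}
 \eta=e^{\lambda(1-\zeta)}-1,\quad& D=I\quad&\text{in case (II)},\\[2pt]
 \eta=1-\zeta,& D=\diag(0,2I)\quad&\text{in case (III)}.
\end{array}
\]
Then $\eta(1)=0$, $\eta'<0$ and $(\eta G)'\le-\varepsilon I$ for some $\varepsilon>0$. Indeed, in case (II) we have $(\eta G)'\le(\eta'+\lambda\eta)G=-\lambda G$. In case (III) the Hermitian matrix $G^{-1/2}G'G^{-1/2}$ is similar to $G^{-1}G'=-\cH'\cH^{-1}$, so $G'\le\theta G$ and $(\eta G)'\le-(1-\theta)G$. Moreover,
\[
 \ip{G\xi}{D\xi}\ge0,\qquad\Re\ip{J\xi}{D\xi}=\ip{J\xi}{\xi},\qquad\xi\in\C^d,
\]
where in case (III) we use that $G$ is block diagonal and $J$ is off-diagonal. Differentiate the absolutely continuous function
\[
 \Phi=\eta\ip{Jw'}{w'}+\beta\eta\ip{Gw}{w}-\eta'\Re\ip{Jw'}{Dw}.
\]
The terms $\eta'\ip{Jw'}{w'}$ and $-\eta'\Re\ip{Jw'}{Dw'}$ cancel, and substituting $Jw''=g-\beta Gw$ leaves
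\begin{gather*}
 \Phi'=\beta\big[\ip{(\eta G)'w}{w}+\eta'\ip{Gw}{Dw}\big]+r,\\
 r:=\Re\ip{g}{2\eta w'-\eta'Dw}-\eta''\Re\ip{Jw'}{Dw}.
\end{gather*}
The square bracket is at most $-\varepsilon\abs{w}^2$. Integration gives
\begin{equation}\label{eq:contra}
 \varepsilon\abs\beta\le\abs{\Phi(0)}+\abs{\Phi(1)}+\norm{r}_{L_1}.
\end{equation}

\emph{Third step: the right-hand side is $o(\abs\beta)$.}
In both cases $\abs{w(0)}+\abs{Dw(1)}\lesssim\abs{Rx}$. Also $\abs{\ip{Jw'(0)}{w'(0)}}\lesssim\abs{Rx}\abs{w'(0)}$, in case (III) because $J$ is off-diagonal. Since $\eta(1)=0$, it follows from \eqref{eq:size} that
\[
 \abs{\Phi(0)}+\abs{\Phi(1)}
 \lesssim\abs\beta\,\abs{Rx}^2+\norm{w}_{C^1}\abs{Rx}=o(\abs\beta).
\]
The only term of $r$ that is quadratic in $w'$ is $-2\eta\Re\ip{iP_1w'}{w'}$, and it vanishes as $P_1$ is Hermitian. So in case (II)
\[
 \norm{r}_{L_1}\lesssim(\norm{f}_{L_2}+1)\norm{w}_{H^1}=O(\abs\beta^{1/2})=o(\abs\beta).
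\]
In case (III) we have $g=-if$ and $\eta''=0$, so $\norm{r}_{L_1}\lesssim\norm{f}_{L_2}\norm{w}_{H^1}=o(\abs\beta)$. This contradicts \eqref{eq:contra}.
\qed

\begin{lemma}\label{lem:second}
In cases {\rm(II)} and {\rm(III)} every trajectory satisfies \eqref{eq:obs}.
\end{lemma}
\noindent\textbf{Proof.}
For $T>1$ let $\chi$ be the continuous function on $\R$ which equals $1$ on $[1,T]$, vanishes outside $[0,T+1]$ and is affine on the two remaining intervals. Then $y=\chi x$, extended by zero, is Lipschitz with compact support, and $\dot y-\fA y=\dot\chi x$. Since $\cH y\in L_1(\R;H^2(0,1)^d)$, the Fourier transform in $t$ commutes with $\fA$ and $R$, so
\[
 (i\beta-\fA)\hat y(\beta)=\widehat{\dot\chi x}(\beta),\qquad
 R\hat y(\beta)=\widehat{\chi Rx}(\beta).
\]
Apply Lemma \ref{lem:ode} to $\hat y(\beta)$ and integrate over $\beta$. By Plancherel's theorem,
\[
 \int_1^T\norm{x}_\cH^2\,dt
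 \lesssim\int_\R\big(\norm{\dot\chi x}_\cH^2+\abs{\chi Rx}^2\big)\,dt
 \le2\sup_{t\ge0}\norm{x(t)}_\cH^2+\int_0^\infty\abs{Rx}^2\,dt.
\]
Add the integral over $(0,1)$ and let $T\to\infty$.
\qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}, part 2.}
Lemmas \ref{lem:first} and \ref{lem:second} establish \eqref{eq:obs} in all three cases, so Proposition \ref{prop:decay} applies.
\qed

\begin{remark}
For the scalar beam, that is case (III) with $d=2$, the condition $\theta<1$ can be dropped as well. Suppose that $\fA x=i\beta x$ and $Rx=0$ with $x\ne0$ and real $\beta\ne0$. Then $v=Pw_1/(i\beta)$ satisfies
\[
 v''=\cH_2^{-1}w_2,\qquad w_2''=\beta^2\abs{P}^{-2}\cH_1^{-1}v,\qquad v(0)=v'(0)=w_2(0)=0.
\]
We may normalise $w_2'(0)=1$. The coefficients are positive, so Picard iteration gives $v\ge0$ and $w_2(\zeta)\ge\zeta$, contradicting $w_2(1)=0$. The first step in the proof of Lemma \ref{lem:ode} therefore yields $\abs\beta\to\infty$. The other steps apply with $D=\diag(0,2)$ and with the weight $\eta$ and the bound for $r$ from case (II).
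\end{remark}

\end{document}
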